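# WHEN UTILITY CANNOT GUIDE LABEL SELECTION: A SCALAR LAW FOR GAUSSIAN-PROCESS ACTIVE LEARNING ON CONCENTRATED POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision-aware active learning presumes that knowing the deployment utility helps a learner choose labels. We identify a broad setting in which it does not. The model is a well-specified Gaussian-process classifier of arbitrary finite rank, with one latent function, a known intercept, a Lipschitz log-concave link, and exact updates. Suppose that deployment features are nearly orthogonal and that their quadratic forms concentrate. Then, for every pool, budget, and adaptive policy, regret under every bounded utility table is a nondecreasing function of the same scalar, up to a vanishing additive error. At each budget and confidence level, one utility-blind policy is therefore asymptotically optimal for all tables. For binary logistic or probit labels and nearly orthogonal unit features, concentration is also necessary for a common ranking. With these binary links and a subexponential random pool from a centered deployment population with Gaussian concentration, we identify an optimal policy: entropy sampling asymptotically minimizes expected regret for all tables at once. We characterize its exact limit. This result allows nonlinear kernels, non-Gaussian features, and budgets growing like any power of the input dimension.

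## 1 INTRODUCTION

A label is valuable when it improves a later decision. Acquisition rules are therefore increasingly built from the deployment loss. Domain-Utility-Sensitive Active Learning (DUSAL) adds the Bayes value of a utility table to a strictly proper potential (Anonymous, 2027). It lowers regret in constructed problems, but its public-data studies confirm no gain over the same rule without the utility term. Its theory leaves open whether any label-complexity advantage exists.

Such an outcome could reflect myopic planning, approximate updates, or a poor choice of potential. Our question removes all three explanations: can the best exact, fully adaptive policy that knows the utility outperform one that does not?

The natural way to exploit a utility is to learn most about inputs near its decision boundary. However, posterior variance at an input is a quadratic form in that input's features, and a log-concave likelihood keeps the norm of this form at most one. If all such forms concentrate over the population, no labeled set can make the learner better informed about one sizable subgroup than another. We develop this observation into three results for well-specified, single-latent Gaussian-process models:

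1. **A scalar law for arbitrary pools.** When features are nearly orthogonal and their quadratic forms concentrate, Theorem 1 expresses every table's regret through average posterior variance. The additive error vanishes uniformly over ranks, pools, budgets, and policies. Corollary 1 gives a utility-blind policy that matches every utility-aware policy at a prescribed confidence, up to vanishing errors and with no extra labels.
2. **A matching converse.** For binary logistic or probit labels and nearly orthogonal unit features, Theorem 2 shows that failure of concentration produces two designs that two tables rank oppositely.
3. **An optimal rule and its exact risk.** For the same binary links, take a subexponential random pool from a centered population with Gaussian concentration. Theorem 3 proves that entropy sampling is asymptotically Bayes optimal for every table. The limit depends on the kernel and population only through a spectrum.

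## 2 RELATED WORK

**Decision-aware acquisition.** Comparison of experiments across all utilities is only a partial order (Blackwell, 1953). Proper-score acquisition (Tan et al., 2021), loss-driven acquisition (Huang et al., 2026), and DUSAL each select an objective with which to complete that order. Theorems 1 and 2 determine when the selection stops mattering for pointwise decisions.

**High-dimensional active learning.** The closest precursors of Theorem 3 concern linear classifiers at budgets proportional to dimension. Seung et al. (1992) analyze query by committee, and Cui et al. (2019) derive limits for label subsets, both by the nonrigorous replica method. Cui & Lu (2026) prove asymptotics for iterated empirical risk minimization with specified selection rules. Cui et al. (2026) numerically optimize schedules within a family of online margin rules. Theorem 3 optimizes over all policies and covers nonlinear features beyond the proportional regime.

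**Passive learning curves.** Barbier et al. (2019) prove Bayes-optimal formulas for proportional-size designs with independent entries. Cui et al. (2023) conjecture such formulas for deep random targets through Gaussian equivalence. Rigorous results for nonlinear features include universality of empirical risk minimization under a projection central limit assumption (Montanari & Saeed, 2022) and deterministic equivalents for kernel ridge regression (Misiakiewicz & Saeed, 2024). Labeling the whole pool in Theorem 3 gives a passive Bayes classification formula without a Gaussian-equivalence assumption.

**Proof ingredients.** Lemma 1 is a random-projection result in the tradition of Diaconis & Freedman (1984), proved by Gaussian interpolation as in Chatterjee (2009). Concentration of quadratic forms is a standard condition for the Marchenko–Pastur law (Yaskov, 2016). Bubeck & Sellke (2021) use isoperimetry to obtain a model-independent obstruction to robust fitting. Adding observations one at a time and using a Gaussian side channel follow Reeves & Pfister (2019) and Mourrat (2021). Our final comparison resembles the ordering arguments for particle systems with selection of De Masi et al. (2019).

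## 3 UTILITY-INDEPENDENT ACTIVE LEARNING

Identify inputs with feature vectors in a Euclidean space of any finite dimension. The latent function is
$$f(x)=b+\langle\theta,x\rangle,\qquad \theta\sim\mathcal N(0,I),$$
where $b$ is fixed and known. Labels are conditionally independent, with law $\sigma(f(x))$ on $K$ outcomes. The fixed link $\sigma$ is Lipschitz and has positive log-concave coordinates. Binary and ordinal logistic and probit links qualify.

A policy selects $x_t$ using $\mathcal F_t$. This sigma-field contains the first $t$ labels and a seed, independent of $\theta$, that includes the pool. Any history-dependent rule may restrict the available queries. Batch policies are included. Write $\pi_t,\bar\theta_t,\Sigma_t$ for the posterior, its mean, and its covariance. The margin is $m_t(x)=b+\langle\bar\theta_t,x\rangle$, and the predictive distribution is $p_t(x)$.

Deployment features $z\sim\mu$ have second moment $D=\mathbb Ezz^\top$, normalized by $\operatorname{tr}D=1$. A table $U$ has finitely many rows $u_a\in[0,1]^K$ and Bayes value $V_U(p)=\max_a u_a^\top p$. If $a_t(z)$ is a Bayes action under $p_t(z)$, realized and posterior regret are
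$$R_U(t)=\mathbb E_z\big[V_U(\sigma(f(z)))-u_{a_t(z)}^\top\sigma(f(z))\big],\qquad \bar R_U(t)=\mathbb E[R_U(t)\mid\mathcal F_t].$$

### 3.1 A scalar law for decision regret

Let $\|\cdot\|$ denote operator norm. Define
$$s(\mu)=\sup_{\|A\|\le1}\mathbb E_z\big|\langle z,Az\rangle-\operatorname{tr}(AD)\big|,\qquad \eta(\mu)=s(\mu)+\|D\|_F.$$
The first quantity measures the spread of quadratic forms. The term $\|D\|_F$ is the root-mean-square inner product of two independent features.

Call $\mu$ *$d$-concentrated* if it is centered and every 1-Lipschitz $F$ satisfies $\mathbb Ee^{u(F-\mathbb EF)}\le e^{u^2/(2d)}$ for all real $u$. Applying the resulting variance bound to linear functions and to $|A^{1/2}z|$, for $0\preceq A\preceq I$, gives $\eta(\mu)\le7/\sqrt d$.

For example, let inputs be uniform on the unit sphere of $\mathbb R^d$, or have law $\mathcal N(0,I/d)$. Apply a feature map with bounded Lipschitz constant and total variance bounded below, then center and normalize. The result is $cd$-concentrated for a constant $c>0$, whatever the number of features. This includes fixed-degree polynomial kernels on the sphere.

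Throughout, $\xi$ is standard normal. Put $v_t=\operatorname{tr}(D\Sigma_t)\in[0,1]$ and
$$P(m,v)=\mathbb E\,\sigma(m+\sqrt v\,\xi),\qquad
\Psi_U(v)=\mathbb EV_U(\sigma(b+\xi))-\mathbb EV_U\big(P(b+\sqrt{1-v}\,\xi,v)\big).$$
Thus $\Psi_U(v)$ is the regret after a scalar Gaussian measurement that leaves variance $v$. By Jensen's inequality, $\Psi_U$ is nondecreasing. The family $\{\Psi_U\}$ is equicontinuous because $\sigma$ and all $V_U$ are uniformly Lipschitz.

**Theorem 1 (Scalar law).** *For every $\varepsilon>0$ there is $\eta_0>0$, depending only on $\varepsilon,\sigma,b$, with the following property. If $\eta(\mu)\le\eta_0$, every policy satisfies*
$$\mathbb P\Big(\sup_{t\ge0}\sup_U|\bar R_U(t)-\Psi_U(v_t)|>\varepsilon\Big)\le\varepsilon. \tag{1}$$
*For each $t$ and $U$, also $\mathbb P(|R_U(t)-\Psi_U(v_t)|>\varepsilon)\le\varepsilon$.*

The queries need not resemble deployment inputs. They may be synthesized, have any norm, and be arbitrarily numerous.

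**Corollary 1 (One policy for all tables).** *Let $\eta(\mu)\le\eta_0$. Fix any availability rule, budget $n$, and $\delta\in(0,1)$. There is a policy, independent of $U$ and $r$, such that whenever any policy achieves $\mathbb P(R_U(n)\le r)\ge1-\delta+\varepsilon$, this policy achieves*
$$\mathbb P(R_U(n)\le r+3\varepsilon)\ge1-\delta-\varepsilon .$$

Both statements are proved in Appendix B.1.

### 3.2 Necessity of concentration

From now on, labels are binary and the link is logistic or probit with any fixed positive slope. We identify a binary distribution with its probability of label one.

**Theorem 2 (Converse).** *Consider populations of unit vectors with $\|D\|_F\to0$ and $s(\mu)\not\to0$. Along a subsequence, there are two sequences of nonadaptive query lists, two fixed two-action tables, and $c>0$ with the following property. With probability tending to one, the first list has posterior regret smaller by at least $c$ under one table and larger by at least $c$ under the other.*

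The proof is in Appendix B.2. Among nearly orthogonal unit features, all tables therefore agree asymptotically on the ranking of designs exactly when $s(\mu)\to0$.

### 3.3 Optimal acquisition from a random pool

Corollary 1 does not identify its policy, and it concerns quantiles. For random pools we obtain an explicit policy and optimality in expectation. *Entropy sampling* queries an unlabeled point whose predictive probability is closest to $1/2$.

**Assumption 1 (Subexponential random pool).** *The population is $d$-concentrated, with $d\to\infty$. The pool consists of $N$ independent draws from $\mu$, each labeled at most once. The budget satisfies $n\le N$ and $n\to\infty$, and $\log N=o(d)$.*

Let $D_i$ be the eigenvalues of $D$. Every subsequence has a further subsequence on which
$$N/n\to\beta\in[1,\infty],\qquad \varrho_d:=\sum_iD_i\delta_{nD_i}\to\varrho\quad\text{weakly on }[0,\infty]. \tag{2}$$
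Define
$$\psi(\lambda)=\int\frac{\varrho(dx)}{1+\lambda x}\quad(\lambda>0),\qquad
J(m,v)=\frac{(\partial_mP(m,v))^2}{P(m,v)(1-P(m,v))},$$
with $\psi(0)=\psi(0+)$ and $J(\pm\infty,v)=0$. The function $\psi$ is either constant or strictly decreasing.

In the second case, a *flow* consists of a continuous nonincreasing $v:[0,1]\to(0,1]$ and a measurable family of probability laws $\rho_a$ on $[-\infty,\infty]$. With
$$L_\alpha=\int_0^\alpha\rho_a*\mathcal N(0,v(a)-v(\alpha))\,da,$$
we require, for every $\alpha\in[0,1]$,
$$v(\alpha)=\psi\Big(\int J(m,v(\alpha))\,L_\alpha(dm)\Big), \tag{3}$$
$$S_\alpha:=\beta\,\mathcal N(b,1-v(\alpha))-L_\alpha\ge0\qquad\text{if }\beta<\infty. \tag{4}$$
Here $\rho_a$ describes the margins selected after $an$ labels, and $S_a$ describes the margins still available.

A flow is *innermost* if, for almost every $a$:

- when $\beta=\infty$, $\rho_a=\delta_0$;
- when $\beta<\infty$, $\rho_a(|m|>r)=0$ for every $r$ with $S_a((-r,r))>0$.

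**Theorem 3 (Simultaneous Bayes optimality).** *Under Assumption 1, with a binary logistic or probit link,*
$$\sup_U\Big\{\mathbb E_{\rm entropy}R_U(n)-\inf_{\rm policies}\mathbb ER_U(n)\Big\}\to0. \tag{5}$$
*The competing policy may depend on $U$. If (2) holds, there is a constant $v^\star$, determined by $(\varrho,\beta,b,\sigma)$, such that every policy has $v_n\ge v^\star-o_{\mathbb P}(1)$ and entropy sampling has $v_n\to v^\star$ in probability. The optimal regret for $U$ converges to $\Psi_U(v^\star)$.*

*If $\psi$ is constant, $v^\star$ is its value. Otherwise innermost flows exist, all have the same function $v$, and $v^\star=v(1)$.*

The proof is in Appendices B.3–B.6. For $\beta=\infty$ and nonconstant $\psi$, the optimal curve satisfies
$$v(\alpha)=\psi\Big(\int_0^\alpha\mathbb EJ\big(\sqrt{v(a)-v(\alpha)}\,\xi,\ v(\alpha)\big)\,da\Big).$$
For $N=n$, the whole pool is labeled and (4) forces $L_1=\mathcal N(b,1-v^\star)$. This gives the passive formula
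$$v^\star=\psi\big(\mathbb EJ(b+\sqrt{1-v^\star}\,\xi,\ v^\star)\big).$$
In all cases $v^\star\ge\psi(\sup J)$. Posterior variance therefore stays of order one whenever a constant share of the spectrum lies at or below the scale $1/n$.

## 4 RELATION TO REPORTED EXPERIMENTS

Anonymous (2027) reports a clear utility gain in a construction made of separate modules. The analogous population here is uniform on an orthonormal basis. In even dimension it has $s(\mu)=1$, so it falls under Theorem 2.

The same study confirms no utility gain on public data, and entropy sampling outperforms the base proper-score rule in its binary replication. These findings agree with Theorems 1 and 3. We have not tested whether those pipelines satisfy our assumptions.

## 5 LIMITATIONS AND CONCLUSION

In the concentrated single-latent models studied here, a utility table determines the deployed action but asymptotically does not affect which labeled set is preferable. Under Assumption 1 and the stated binary links, no choice of score, utility weight, or planning horizon improves the limiting regret of entropy sampling.

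The errors are additive and we give no rate, so relative gains remain possible once regret is small. The policy in Corollary 1 need not be efficient. We do not prove that greedy score rules attain the optimum. Misspecification, an unknown intercept, and softmax models with several latent functions are outside the analysis. These settings, together with heterogeneous populations, are where a benefit from utility information may still be found.

## A POSTERIOR AND LINK DETAILS

Call a law *regular* if its density relative to the standard Gaussian is log-concave. Every posterior above is regular. We use four standard facts.

**(T1)** A regular law is the image of a standard Gaussian under a 1-Lipschitz map (Caffarelli, 2000). Hence it satisfies the Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$, and its covariance is at most $I$. By a linear change of variables, a law that is log-concave relative to $\mathcal N(0,B)$ has covariance at most $B$.

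**(T2)** For Lipschitz $F,G$ and standard Gaussian $g$,
$$\operatorname{Cov}(F(g),G(g))=\mathbb E\langle\nabla F(g),\nabla G(g')\rangle.$$
Here $g'=rg+\sqrt{1-r^2}\,\tilde g$, where $\tilde g$ is an independent copy of $g$ and $r$ is independently uniform on $[0,1]$ (see Chatterjee, 2009).

**(T3)** Let $Z=\sqrt\lambda X+g$, where $X$ has all moments and is independent of $g$. Then
$$\partial_\lambda I(X;Z)=\tfrac12\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Z),\qquad
\partial_\lambda^2I(X;Z)=-\tfrac12\mathbb E\|\operatorname{Cov}(X\mid Z)\|_F^2$$
(Guo et al., 2005; Payaró & Palomar, 2009).

**(T4)** For laws on $\mathbb R$, the distance between characteristic functions
$$\operatorname{dist}(\nu,\nu')=\int|\hat\nu(u)-\hat\nu'(u)|e^{-|u|}\,du$$
metrizes weak convergence. By compactness, small distance to $\mathcal N(0,v)$ controls integrals of any bounded, uniformly equicontinuous family, uniformly over $v\in[0,1]$. Dividing by a Gaussian characteristic function of variance at most one multiplies errors by at most $e^{u^2/2}$. Since characteristic functions differ by at most two, vanishing distances still vanish after this division. We call this step *deconvolution*.

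**Lemma 1 (Gaussian projections).** *Let $\pi$ be regular, with mean $\bar\theta$ and covariance $\Sigma$. Put $v=\operatorname{tr}(D\Sigma)$, $\eta=\eta(\mu)$, and $\chi_z(u)=\mathbb E_\pi e^{iu\langle\theta-\bar\theta,z\rangle}$. Then*
$$\mathbb E_z|\chi_z(u)-e^{-u^2v/2}|\le u^2\eta+|u|^3\sqrt\eta .$$

*Proof.* Write $\theta-\bar\theta=T(g)$ using (T1), and set $A=\nabla T(g)\nabla T(g')^\top$. Then $\|A\|\le1$, and (T2) gives $\mathbb EA=\Sigma$. The variable $S=\operatorname{tr}(AD)-v$ is centered and bounded by two.

Put $E_z=e^{iu\langle T(g),z\rangle}$. A second use of (T2) gives
$$\chi_z'(u)+uv\chi_z(u)=-u\,\mathbb E\big[E_z(\langle z,Az\rangle-\operatorname{tr}(AD))\big]-u\,\mathbb E[SE_z]. \tag{6}$$
The first term on the right has average modulus at most $|u|\eta$. For the second, choose unit complex numbers $c_z$ that make $c_z\mathbb E[SE_z]$ nonnegative. Cauchy–Schwarz and (T2) give
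$$\mathbb E_z|\mathbb E[SE_z]|
=\mathbb E\big[S\,\mathbb E_zc_z(E_z-\chi_z)\big]
\le2\big(\mathbb E_{z,z'}|\operatorname{Cov}(E_z,E_{z'})|\big)^{1/2}
\le2|u|\big(\mathbb E|\langle z,Az'\rangle|\big)^{1/2}.$$
Finally, $\mathbb E_{z,z'}\langle z,Az'\rangle^2=\operatorname{tr}(DADA^\top)\le\|D\|_F^2$. Integrating (6) from $\chi_z(0)=1$ proves the bound. ∎

For a binary link, let $h$ be binary entropy. For $0\le w\le v\le1$, define
$$\Gamma(m,v,w)=\mathbb EJ(m+\sqrt{v-w}\,\xi,w),\qquad
H(m,v,w)=h(P(m,v))-\mathbb Eh\big(P(m+\sqrt{v-w}\,\xi,w)\big).$$

**Lemma 2 (Link properties).** *For logistic and probit links:*

1. *$J$ is positive and bounded, and tends to zero as $|m|\to\infty$, uniformly over variances in $[0,1]$.*
2. *$H(m,v,w)=\frac12\int_w^v\Gamma(m,v,w')\,dw'$.*
3. *$w\mapsto w\Gamma(m,v,w)$ is nondecreasing.*
4. *For $w>0$, $J(\cdot,w)$ is even and nonincreasing in $|m|$.*

*Proof.* Write $P_1=P$ and $P_0=1-P$, so that $J=\sum_y(\partial_mP_y)^2/P_y$. Cauchy–Schwarz gives $J(m,w)\le\mathbb EJ(m+\sqrt w\xi,0)$. For both links, $J(\cdot,0)$ is bounded and vanishes at infinity, and $\partial_mP>0$. This proves part 1.

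Let $\mathcal L=\frac12\partial_m^2-\partial_w$. Since $\mathcal LP_y=0$, differentiation gives
$$\mathcal L\,h(P)=-J/2,\qquad \mathcal LJ=\sum_yP_y(\partial_m^2\log P_y)^2.$$
Itô's formula and the first identity prove part 2.

Gaussian smoothing of a log-concave function satisfies $0\le-\partial_m^2\log P_y\le1/w$. Also $\sum_yP_y(-\partial_m^2\log P_y)=J$. Hence $0\le\mathcal LJ\le J/w$, and Itô's formula gives $-\partial_w\Gamma\le\Gamma/w$. This proves part 3.

For part 4, rescale to unit slope. In the probit case, the integral formula for Mills' ratio shows that $1/J$ is proportional to
$$\int_0^\infty\!\!\int_0^\infty\cosh(x(r-r'))\,e^{-(r^2+r'^2)/2}\,dr\,dr',\qquad x=m/\sqrt{1+w}.$$
This increases with $|x|$.

In the logistic case, put $x=m/w$. Let $\nu_x(f)=\sigma'(f)e^{xf-f^2/(2w)-k(x)}$ be a probability density, which defines the even function $k$. Since $\sigma=\sigma'(1+e^f)$ and $1-\sigma=\sigma'(1+e^{-f})$,
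$$1/J=1+2\mathbb E_{\nu_x}\cosh f+e^{k(x+1)+k(x-1)-2k(x)}.$$
The law of $|f|$ increases in likelihood-ratio order with $|x|$, which handles the middle term. The last exponent is $\int_{-1}^1(1-|r|)k''(x+r)\,dr$. It therefore suffices to show $k'''\ge0$ on $[0,\infty)$, a reversed one-site analogue of the inequality of Ellis et al. (1976).

For $x\ge0$, the mean $c$ of $\nu_x$ is nonnegative. The function $-(\log\nu_x)''=1/w+2\sigma'$ decreases in $|f|$. Consequently $r\mapsto\log\{\nu_x(c+r)/\nu_x(c-r)\}$ is convex on $[0,\infty)$ and vanishes at zero. The difference $\Delta(r)=\nu_x(c+r)-\nu_x(c-r)$ also satisfies $\int_0^\infty r\Delta=0$. Thus $\Delta$ is nonpositive before some finite $r_0$ and nonnegative after it, and
$$k'''(x)=\int_0^\infty r(r^2-r_0^2)\Delta(r)\,dr\ge0. \qquad ∎$$

## B FORMAL PROOFS

### B.1 The scalar law

*Proof of Theorem 1.* Take any sequence of problems and policies with $\eta\to0$. For fixed $u$, let $F(\theta)=\mathbb E_ze^{iu\langle\theta,z\rangle}$. Its prior mean is $\mathbb E_ze^{-u^2|z|^2/2}=e^{-u^2/2}+o(1)$, and its Lipschitz constant is at most $|u|\|D\|^{1/2}$. Poincaré's and Doob's inequalities give
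$$\mathbb E\sup_t\big|\mathbb E[F\mid\mathcal F_t]-e^{-u^2/2}\big|\to0. \tag{7}$$
Lemma 1 gives, uniformly over histories,
$$\mathbb E[F\mid\mathcal F_t]=e^{-u^2v_t/2}\,\mathbb E_ze^{iu\langle\bar\theta_t,z\rangle}+o(1).$$
By deconvolution,
$$\mathbb E\sup_t\operatorname{dist}\big(\operatorname{Law}_z\langle\bar\theta_t,z\rangle,\ \mathcal N(0,1-v_t)\big)\to0. \tag{8}$$
Lemma 1 and (T4) also give $\mathbb E_z\|p_t(z)-P(m_t(z),v_t)\|_1\to0$, uniformly over histories.

Now write
$$\bar R_U(t)=\mathbb E_z\mathbb E[V_U(\sigma(f(z)))\mid\mathcal F_t]-\mathbb E_zV_U(p_t(z)).$$
The functions $V_U\circ\sigma$ and $V_U\circ P(\cdot,v)$ are uniformly bounded and Lipschitz. Applying (T4) with (7) to the first term, and with (8) to the second, proves (1).

Given $\mathcal F_t$, the deployed actions are fixed. The realized regret is then $O(\|D\|^{1/2})$-Lipschitz in $\theta$. By (T1), its conditional variance is $O(\eta)$, which proves the second assertion. ∎

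*Proof of Corollary 1.* Let $W$ be the set of $w\in[0,1]$ for which some policy has $\mathbb P(v_n\le w)\ge1-\delta$. It contains one. Put $w_0=\inf W$. By equicontinuity, choose $w_1\in W$ with $\Psi_U(w_1)\le\Psi_U(w_0)+\varepsilon$ for all $U$, and use a policy witnessing $w_1\in W$.

By Theorem 1, a competitor satisfying the hypothesis has $\mathbb P(\Psi_U(v_n)\le r+\varepsilon)\ge1-\delta$. Since $\Psi_U$ is continuous and nondecreasing, $\Psi_U(w_0)\le r+\varepsilon$. Applying Theorem 1 to the chosen policy gives $R_U(n)\le\Psi_U(w_1)+\varepsilon\le r+3\varepsilon$ with probability at least $1-\delta-\varepsilon$. ∎

### B.2 Opposite rankings

*Proof of Theorem 2.* In the definition of $s(\mu)$, symmetrize $A$ and split it into positive and negative parts. The objective is convex, and the extreme points of $\{0\preceq A\preceq I\}$ are projections. Some projection $\Pi$ therefore attains at least $s(\mu)/2$. Along a subsequence, the law of $|\Pi z|^2$ converges to a nondegenerate law $\omega$ on $[0,1]$.

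The feature dimension is at least $\|D\|_F^{-2}\to\infty$. For any $q_0\in(0,1)$, a uniformly random projection of relative rank tending to $q_0$ shows that there are projections $\Pi'$ with $|\Pi'z|^2\to q_0$ in probability.

Repeated queries at a basis of the range of $\Pi$ reveal $\Pi\theta$ in the limit. By martingale convergence, a sufficiently long finite list has predictive arbitrarily close in mean to
$$P(b+\langle\theta,\Pi z\rangle,\ 1-|\Pi z|^2).$$
The deployment average of $V_U$ at this predictive is $O(\|D\|^{1/2})$-Lipschitz in $\theta$, as is $\mathbb E_zV_U(\sigma(f(z)))$. Both concentrate. We thus obtain lists whose posterior regrets converge in probability to $\int\Psi_U(1-q)\,\omega(dq)$ for $\Pi$, and to $\Psi_U(1-q_0)$ for $\Pi'$.

For $\tau\in(0,1)$, use the table with $V_U(p)=\max(p,\tau)$. Put
$$X_q=P(b+\sqrt q\,\xi,1-q),\qquad W_\tau(q)=\mathbb E(X_q-\tau)_+ .$$
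Then $\Psi_U(1-q)$ is a constant minus $W_\tau(q)$. The function $W_\tau$ is continuous. It is strictly increasing by Jensen's inequality, because further Gaussian information gives the predictive full conditional support on $(0,1)$. Hence a unique $q(\tau)$ satisfies $W_\tau(q(\tau))=\int W_\tau\,d\omega$. It lies strictly between the endpoints of the support of $\omega$.

Suppose that $q(\tau)$ were a constant $\bar q$. Then the $\omega$-mixture of the laws of $X_q$ would equal the law of $X_{\bar q}$. For slope $\kappa$ and $q>0$, as $\tau\downarrow0$,
$$-\log\mathbb P(X_q\le\tau)\sim
\begin{cases}(\log\tau)^2/(2\kappa^2q)&\text{for logistic},\\
\Phi^{-1}(\tau)^2(\kappa^{-2}+1-q)/(2q)&\text{for probit}.\end{cases}$$
Thus $\mathbb P(X_q\le\tau)/\mathbb P(X_{\bar q}\le\tau)\to\infty$ for every $q>\bar q$. Since $\omega$ charges $(\bar q,1]$, Fatou's lemma gives a contradiction.

We can therefore choose $\tau,\tau'$ and $q_0$ with $q(\tau)<q_0<q(\tau')$. The table for $\tau$ strictly prefers $\Pi'$, and the table for $\tau'$ strictly prefers $\Pi$. ∎

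### B.3 Estimates that hold for every policy

Assume Assumption 1 and (2). Write the pool as $x^1,\dots,x^N$ and the selected margin as $M_t=m_t(x_t)$.

For $\lambda\ge0$, introduce an observation that the policy does not see:
$$Z=\Lambda^{1/2}\theta+g,\qquad \Lambda=n\lambda D.$$
Under a regular law $\pi$, let $\bar\theta_Z$ and $\Sigma_Z$ be the conditional mean and covariance given $Z$. Put $B_Z=D^{1/2}\Sigma_ZD^{1/2}$. By (T1), $\Sigma_Z\preceq(I+\Lambda)^{-1}$, so $n\lambda B_Z\preceq I$. Define
$$e_\lambda(x;\pi)=\mathbb E_Z\operatorname{dist}\big(\operatorname{Law}(\langle\theta-\bar\theta_Z,x\rangle\mid Z),\ \mathcal N(0,\mathbb E\operatorname{tr}B_Z)\big).$$

**Lemma 3 (Few exceptional points).** *Fix $\lambda\ge0$ and $c<\infty$. Consider all lists $j_0,\dots,j_{k-1}$ of distinct indices with $k\le cn$, all label strings, and all $t\le k$. Let $\pi_s$ be the posterior from the first $s$ listed pairs. Then, in probability,*
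$$\max\ \frac1n\sum_{s<k}e_\lambda(x^{j_s};\pi_{s\wedge t})\to0,$$
*where the maximum is over all these choices.*

*Proof.* Let $\lambda>0$. The Jacobians of $D^{1/2}(\theta-\bar\theta_Z)$ with respect to $\theta$ and $g$ are $(I-n\lambda B_Z)D^{1/2}$ and $-\sqrt{n\lambda}\,B_Z$. Poincaré's inequality bounds the variance of its squared norm by $4(\|D\|+1/(n\lambda))$. The same bound holds for the conditional mean of that squared norm, which is $\operatorname{tr}B_Z$.

Applying Lemma 1 conditionally on $Z$ now gives $\mathbb E_{x\sim\mu}e_\lambda(x;\pi)\to0$, uniformly over regular $\pi$. For $\lambda=0$, this follows from Lemma 1 directly.

Because $\Sigma_Z\preceq I$, the function $e_\lambda(\cdot;\pi)$ is 2-Lipschitz. For a fixed list and label string, $x^{j_s}$ is independent of the preceding listed points, and those points determine $\pi_{s\wedge t}$. Iterating the concentration inequality shows that the sum exceeds $\varepsilon n+o(n)$ with probability at most $\exp(-\varepsilon^2nd/(8c))$. There are at most $(cn+1)^2(2N)^{cn}=e^{o(nd)}$ choices, so a union bound applies. ∎

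Return to an arbitrary policy. Under its posterior $\pi_t$, put
$$v_t(\lambda)=\mathbb E_Z\operatorname{tr}B_Z,\qquad i_t(\lambda)=I(\theta;Z)/n.$$
In particular, $v_t(0)=v_t$. By (T3), $i_t(\lambda)=\frac12\int_0^\lambda v_t(\lambda')\,d\lambda'$ and $-\partial_\lambda v_t=n\mathbb E\|B_Z\|_F^2$. For $\lambda,\delta>0$,
$$\delta\big(v_t(\lambda)-\varrho_d([0,\delta])\big)_+^2\le-\partial_\lambda v_t(\lambda)\le1/\lambda. \tag{9}$$
The upper bound follows from $n\lambda B_Z\preceq I$. For the lower bound, compress $B_Z$ to the eigenspaces of $D$ with eigenvalue above $\delta/n$. Their total dimension is at most $n/\delta$, and the discarded trace is at most $\varrho_d([0,\delta])$. Cauchy–Schwarz and Jensen's inequality give the bound.

**Lemma 4 (Information balance).** *For fixed $\lambda>0$, in probability,*
$$\max_{t\le n}\Big|i_t(\lambda)-i_0(\lambda)+\frac1n\sum_{s<t}H(M_s,v_s,v_s(\lambda))\Big|\to0.$$

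*Proof.* Given $\mathcal F_s$, let $\iota_s\in[0,\log2]$ be the mutual information between the next label and $Z$. The chain rule makes $ni_t+\sum_{s<t}\iota_s$ a martingale.

Let $\nu_t$ be the conditional law of $Z$ given $\mathcal F_t$, and let $\gamma$ be standard Gaussian measure. Set
$$\Xi=\tfrac12\langle\theta,\Lambda\theta\rangle-\log\frac{d\nu_t}{d\gamma}(Z).$$
Its gradients in $\theta$ and $g$ are $\Lambda(\theta-\bar\theta_Z)$ and $-\Lambda^{1/2}\bar\theta_Z$. Therefore
$$\mathbb E\operatorname{Var}(\Xi\mid\mathcal F_t)\le n^2\lambda^2\|D\|_F^2+n\lambda=o(n^2).$$
For a block of $k$ further labels,
$$n(i_{t+k}-i_t)=\mathbb E[\Xi\mid\mathcal F_{t+k}]-\mathbb E[\Xi\mid\mathcal F_t]-\mathrm{KL}(\nu_{t+k}\|\nu_t).$$
By Bayes' rule, the divergence is at most minus the log conditional probability of the observed label string. That quantity exceeds $k\log2+r$ with probability at most $e^{-r}$. The martingale increment over the block thus has $L^2$ norm at most $o(n)+2k+2$.

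With blocks of length $\lceil\delta n\rceil$, the total variance is $O(\delta n^2)+o(n^2)$. Doob's inequality, followed by $\delta\downarrow0$, shows that the martingale moves by $o_{\mathbb P}(n)$ uniformly in time.

It remains to identify $\iota_s$. Suppose that $e_0(x_s;\pi_s)$ and $e_\lambda(x_s;\pi_s)$ are small. By (T4), the predictive before observing $Z$ is close to $P(M_s,v_s)$. The predictive afterward is close in mean to $P(M_s+\zeta,v_s(\lambda))$, where $\zeta=\langle\bar\theta_Z-\bar\theta_s,x_s\rangle$. Conditioning on $Z$ gives
$$\mathbb Ee^{iu\langle\theta-\bar\theta_s,x_s\rangle}
=\mathbb E\big[e^{iu\zeta}\,\mathbb E(e^{iu\langle\theta-\bar\theta_Z,x_s\rangle}\mid Z)\big].$$
Deconvolution shows that the law of $\zeta$ is close to $\mathcal N(0,v_s-v_s(\lambda))$. Hence $\iota_s$ is close to $H(M_s,v_s,v_s(\lambda))$, uniformly in $M_s$. Both quantities are bounded, and Lemma 3 leaves only $o_{\mathbb P}(n)$ exceptional rounds. ∎

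**Lemma 5 (Approximate monotonicity).** *In probability, $\max_{s\le t\le n}(v_t-v_s)\to0$.*

*Proof.* We have $v_t=\mathbb E[\langle\theta,D\theta\rangle\mid\mathcal F_t]-\langle\bar\theta_t,D\bar\theta_t\rangle$. By Doob's inequality, the first term tends to one uniformly in $t$. For a stopping time $T\le n$ and $t\ge T$, the second term increases by at least $2\langle\bar\theta_t-\bar\theta_T,D\bar\theta_T\rangle$. This is a martingale with second moment at most $4\|D\|$, because $\Sigma_T\preceq I$. Thus $\max_{t\ge T}(v_t-v_T)\to0$ in probability. Apply this at the first passage of $v_t$ below each level of a fixed finite grid, and then refine the grid. ∎

**Lemma 6 (Conservation of the pool).** *Let $\tau_j$ be the round in which $x^j$ is selected, before its label is seen, or $n$ if it is never selected. For deterministic $n\le N'\le N$ with $N'=O(n)$, in probability,*
$$\max_{t\le n}\operatorname{dist}\Big(\frac1{N'}\sum_{j\le N'}\mathcal N\big(m_{t\wedge\tau_j}(x^j),v_{t\wedge\tau_j}\big),\ \mathcal N(b,1)\Big)\to0.$$

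*Proof.* Fix $u$, and put $E_j=e^{iuf(x^j)}$. For any stopping times $T_j\le n$, let $r_j=E_j-\mathbb E[E_j\mid\mathcal F_{T_j}]$. Order the indices lexicographically by $(T_j,j)$.

Given $\mathcal F_{T_k}$, the sum of the $r_j$ preceding $k$ is a function of $\theta$. Its gradient has norm at most $|u|\sqrt G$, where $G=\sum_{j,l\le N'}|\langle x^j,x^l\rangle|$. Also, $r_k$ is conditionally centered and $|r_k|\le2$. Since $\mathbb EG\le N'+N'^2\|D\|_F$, Poincaré's inequality gives
$$\mathbb E\Big|\sum_jr_j\Big|^2\le4N'+4|u|N'\,\mathbb E\sqrt G=o(N'^2).$$
Use this with $T_j=0$ and with $T_j=\tau_j$. By Doob's inequality, the martingale $N'^{-1}\sum_j\mathbb E[E_j\mid\mathcal F_{t\wedge\tau_j}]$ stays uniformly close to its initial value. That value converges to $e^{iub-u^2/2}$.

Integrate over $u$. Finally, apply Lemma 3 with $\lambda=0$ to the first $t$ queries followed by the remaining indices $j\le N'$. This replaces the conditional laws of $f(x^j)$ by the displayed Gaussians. ∎

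### B.4 Every limit is a flow

Any subsequence has a further subsequence on which Lemmas 3–6 hold almost surely for all rational parameters. In Lemma 6 we use $N'=n$, together with $N'=N$ if $\beta<\infty$, and every integer multiple of $n$ if $\beta=\infty$. Fix an outcome with these properties. The remaining arguments are deterministic and apply to each subsequential limit.

**Limit equation.** By Lemma 4 and Arzelà–Ascoli, we may assume that $i_{\lfloor an\rfloor}(\lambda)\to i(a,\lambda)$ locally uniformly. The limit is nonincreasing and $(\log2)$-Lipschitz in $a$. By (9), $v_{\lfloor an\rfloor}(\lambda)$ converges locally uniformly on $\lambda>0$ to the jointly continuous function $v(a,\lambda)=2\partial_\lambda i(a,\lambda)$. Initially, $v(0,\lambda)=\psi(\lambda)$.

Define
$$v(a)=v(a,0+)=\sup_{\lambda>0}2i(a,\lambda)/\lambda .$$
This function is nonincreasing and lower semicontinuous, hence right-continuous. Since $v_t\ge v_t(\lambda)$,
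$$\liminf v_t\ge v(\alpha)\qquad\text{whenever }t/n\to\alpha. \tag{10}$$

We may also assume that the empirical law of $(t/n,M_t,v_t)$ converges on $[0,1]\times[-\infty,\infty]\times[0,1]$. Denote its coordinates by $(a,m,v')$, and let $\rho_a$ be the conditional law of $m$. Almost everywhere, $v'\ge v(a)$.

Pass to the limit in Lemma 4 at $t=n$, and let $\lambda\downarrow0$. The integral of $H(m,v',v(a))$ is then zero. By Lemma 2, $v'=v(a)$ almost everywhere on $\{|m|<\infty\}$. At infinite margins, $H$ vanishes. Writing $H_a(w)$ and $\Gamma_a(w)$ for the $\rho_a$-averages of $H(m,v(a),w)$ and $\Gamma(m,v(a),w)$, we obtain
$$i(\alpha,\lambda)=i(0,\lambda)-\int_0^\alpha H_a(v(a,\lambda))\,da. \tag{11}$$

The difference $i(0,\lambda)-i(a,\lambda)$ is bounded, so $v(a,\infty)=\psi(\infty)$. Thus $\psi(\infty)\le v(a)\le\psi(0)$. This determines $v$ when $\psi$ is constant.

**Solving the equation.** Suppose that $\psi$ is strictly decreasing. Since $\psi(\infty)=\varrho(\{0\})$, the lower bound in (9) shows that $v(a,\cdot)$ is strictly decreasing wherever it exceeds $\psi(\infty)$.

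For $w>\psi(\infty)$, put
$$Q(a,w)=\max_{\lambda\ge0}\{i(a,\lambda)-w\lambda/2\}.$$
This is Lipschitz in $a$. Fix $\alpha$ and $\psi(\infty)<w<v(\alpha)$. For $a\le\alpha$, the unique maximizer $\lambda_a(w)$ satisfies $v(a,\lambda_a)=w$. These maximizers stay in a compact subset of $(0,\infty)$, because $Q(a,w)\ge Q(\alpha,w)>0$ and $i(a,\lambda)\le i(0,\lambda)$.

For $a<a'\le\alpha$, (11) gives
$$-\int_a^{a'}H_s(v(s,\lambda_a))\,ds\le Q(a',w)-Q(a,w)\le-\int_a^{a'}H_s(v(s,\lambda_{a'}))\,ds.$$
The functions $H_s$ are uniformly Lipschitz, and $v(\cdot,\cdot)$ is uniformly continuous on the relevant compact set. Both bounds therefore equal $-\int_a^{a'}H_s(w)\,ds+o(a'-a)$, uniformly. Summing over a fine partition yields
$$Q(\alpha,w)=Q(0,w)-\int_0^\alpha H_a(w)\,da. \tag{12}$$
Differentiating in $w$ gives
$$\psi^{-1}(w)-\lambda_\alpha(w)=\int_0^\alpha\Gamma_a(w)\,da. \tag{13}$$
If $v(\alpha)>\psi(\infty)$, let $w\uparrow v(\alpha)$. Then $\lambda_\alpha(w)\to0$, which proves (3) at $\alpha$.

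Next suppose that $v(\alpha)<v(\alpha-)$. For $w$ between these values, $Q(\alpha,w)=0$, and (12) extends to $\alpha$ by continuity in time. Differentiation gives
$$w\psi^{-1}(w)=\int_0^\alpha w\Gamma_a(w)\,da$$
on an interval. The left side is strictly decreasing, because $\lambda\psi(\lambda)$ is strictly increasing. The right side is nondecreasing by Lemma 2. This contradiction proves that $v$ is continuous.

As long as $v>\psi(\infty)$, (3) gives $v\ge\psi(\sup J)>\psi(\infty)$. By continuity, this bound and (3) hold throughout $[0,1]$.

**Actual variance.** For either type of $\psi$, suppose that $\rho_a(\mathbb R)=1$ for almost every $a$. Then $v'=v(a)$ almost everywhere. Lemma 5, continuity of $v$, and (10) imply
$$v_t\to v(\alpha)\qquad\text{whenever }t/n\to\alpha\in(0,1]. \tag{14}$$

**Available margins.** Let $\beta<\infty$. Lemma 6 with $N'=N$ makes both selected and unlabeled margins tight, so (14) applies. Let $t/n\to\alpha>0$. Let $S$ be any limit of the counting measure of unlabeled margins divided by $n$. Lemma 6 gives
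$$(S+L_\alpha)*\mathcal N(0,v(\alpha))=\beta\,\mathcal N(b,1).$$
Dividing characteristic functions shows that $S=S_\alpha$. This proves (4). It also proves convergence of the unlabeled margin measures along every sequence with $t/n\to\alpha$.

### B.5 Innermost flows are optimal

**Lemma 7 (Comparison).** *If $(v^*,\rho^*)$ is innermost and $(v,\rho)$ is any flow with the same parameters, then $v^*\le v$.*

*Proof.* Put $q=1-v$, $q^*=1-v^*$, and $q_0=1-\psi(0)$. A flow whose margins are almost everywhere finite has strictly increasing $q$. Otherwise the integral in (3) would strictly increase over an interval on which $v$ is constant. This applies to $q^*$, and also to $q$ when $\beta<\infty$.

Suppose that $q(\alpha)>q^*(\alpha)$ for some $\alpha$. For $y\le q^*(\alpha)$, let $A(y)=\min\{a:q(a)\ge y\}$, and define $A^*$ likewise. Both vanish for $y\le q_0$. The difference $A^*-A$ is upper semicontinuous and positive at $q^*(\alpha)$. It therefore attains a maximum $\Delta>0$ at some $\bar y>q_0$.

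Reindex the measures by $y$, so that $L_y$ means $L_{A(y)}$ and $L_y^*$ means $L^*_{A^*(y)}$. Define
$$u(y,r)=L_y^*(|m|>r)-L_y(|m|>r).$$
We claim that $u(\bar y,r)\le\Delta$ for all $r>0$.

*Case $\beta=\infty$.* Among Gaussians of a given variance, the centered one puts the least mass outside $[-r,r]$. Hence
$$L_y(|m|>r)\ge\int_0^{A(y)}\mathbb P\big((y-q(a))\xi^2>r^2\big)\,da=\mathbb EA(y-r^2/\xi^2).$$
The corresponding relation for the innermost flow is an equality. Subtracting proves the claim.

*Case $\beta<\infty$.* The measures $L_y$ and $L_y^*$ are weakly continuous in $y$ and dominated by $\beta\mathcal N(b,y)$. Their masses tend to zero as $y\downarrow q_0$. Thus $u$ is continuous on $[q_0,\bar y]\times[0,\infty)$, vanishes at $y=q_0$, and tends to zero uniformly as $r\to\infty$.

Let $O$ be the open set of $(y,r)\in(q_0,\bar y)\times(0,\infty)$ with $S_y^*((-r,r))>0$. At points with $q_0<y<\bar y$ outside $O$, (4) gives $L_y^*([-r,r])\ge L_y([-r,r])$. There $u\le A^*-A\le\Delta$.

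For $r>0$, the function $(s,r)\mapsto\mathbb P(|m+\sqrt s\,\xi|>r)$ solves the heat equation with initial value $\mathbf 1\{r<|m|\}$. By Duhamel's formula, the distribution $(\partial_y-\frac12\partial_r^2)L_y(|m|>r)$ is the image of the nonnegative measure $\rho_a(|m|>r)\,da\,dr$ under $(a,r)\mapsto(q(a),r)$. For the innermost flow, this measure vanishes on $O$. Consequently
$$(\partial_y-\tfrac12\partial_r^2)u\le0\quad\text{on }O$$
in the sense of distributions.

If $u$ exceeded $\Delta$, then for small $\varepsilon$ the function $u-\varepsilon/(\bar y-y)$ would attain a maximum above $\Delta$. Its maximizers would form a compact subset of $O$. A sufficiently fine mollification would have an interior local maximum near that set while satisfying the strict inequality $(\partial_y-\frac12\partial_r^2)(\cdot)<0$. This is impossible, and the claim follows.

In both cases,
$$L_{\bar y}^*([-r,r])-L_{\bar y}([-r,r])=\Delta-u(\bar y,r)\ge0.$$
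The difference is positive for all large $r$, since $L_{\bar y}^*$ has no mass at infinity. By Lemma 2, $J(\cdot,1-\bar y)$ is a mixture of indicators of centered intervals, and the mixture charges arbitrarily large radii. Hence
$$\int J(m,1-\bar y)\,L_{\bar y}^*(dm)>\int J(m,1-\bar y)\,L_{\bar y}(dm).$$
By (3), both sides equal $\psi^{-1}(1-\bar y)$. This contradiction proves the lemma. ∎

### B.6 Optimality of entropy sampling

*Proof of Theorem 3.* Consider a limit of entropy sampling as in Appendix B.4.

Fix $c,r,\varepsilon>0$, and consider the rounds in which at least $cn$ unlabeled points have $|m_t(x)|<r$. By Lemma 3, one such point has $e_0=o(1)$, uniformly over these rounds. The selected point also has $e_0=o(1)$ in all but $o(n)$ rounds. At these points, $p_t(x)=P(m_t(x),v_t)+o(1)$. Moreover, $|P(m,v)-1/2|$ is jointly continuous and strictly increasing in $|m|$. It follows that
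$$|M_t|\le r+\varepsilon\quad\text{in all but }o(n)\text{ of these rounds}. \tag{15}$$

For $t\le(1-\delta)n$, at least $\delta n$ of the first $n$ pool points are unlabeled. By Lemma 6, at least $\delta n/2$ of them have margins bounded by a constant depending only on $\delta$ and $b$. Thus (15) gives $\rho_a(\mathbb R)=1$ almost everywhere, and (14) gives $v_n\to v(1)$. Together with (10), this settles the variance claims when $\psi$ is constant.

Now let $\psi$ be strictly decreasing. We show that the limit flow is innermost.

Suppose that $\beta<\infty$ and $S_\alpha((-r,r))>0$, with $0<\alpha<1$. The unlabeled margin measures converge along every sequence with $t/n\to\alpha$. Hence the condition for (15) holds, for some $c>0$, throughout a time window around $\alpha$. Therefore $\rho_a(|m|>r)=0$ for almost every $a$ in that window. Taking countably many windows and rational radii proves the innermost property.

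Suppose that $\beta=\infty$. Equation (3) and finiteness of the margins give $v(\alpha)<1$ for $\alpha>0$. Apply Lemma 6 with $N'=kn$. At most a fraction $1/k$ of these points is labeled. By (14) and deconvolution, taking $k$ large makes their unlabeled margin law arbitrarily close to $\mathcal N(b,1-v(\alpha))$ when $t/n\to\alpha$. This Gaussian charges every interval $(-r,r)$. The same window argument gives $\rho_a=\delta_0$ almost everywhere.

Innermost flows therefore exist. Lemma 7 shows that they share one function $v$; let $v^\star$ be its value at one. Every subsequential limit of $v_n$ under entropy sampling equals $v^\star$. For any other policy, Appendix B.4, Lemma 7, and (10) give $\liminf v_n\ge v^\star$. The subsequence criterion converts these statements into the claimed statements in probability.

Finally, Theorem 1 gives $\mathbb ER_U(n)=\mathbb E\Psi_U(v_n)+o(1)$, uniformly over tables and policies. Since the functions $\Psi_U$ are bounded, nondecreasing, and equicontinuous, the regret limit and (5) follow under (2). Every subsequence has a further subsequence satisfying (2), so (5) holds in general. ∎
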